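# Constant Time Algorithms Are Stronger Than Graph Neural Networks with Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sato, Yamada, and Kashima analyzed graph isomorphism networks with random features (rGINs) by translating particular constant time algorithms into networks. They also showed that every rGIN can be translated back. In this paper, we show that the first translation cannot be extended to all constant time algorithms, even for the minimum dominating set problem. We construct a constant time algorithm that is valid on all graphs of maximum degree $\Delta$, and graphs on which it reports at most $10n/\Delta$ while every rGIN needs $\Omega(n\log\Delta/\Delta)$ nodes. This gap is the largest possible up to a constant factor. The construction rests on a linear system that is almost solvable on every graph of large girth, but not by any local algorithm. The same system shows that the Bernoulli graphing of the $d$-regular tree is not a local-global limit of finite graphs for any $d\ge3$.

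## 1 Introduction

Message passing graph neural networks (GNNs) are closely tied to distributed local algorithms, and this tie limits the approximation ratios they can reach [2]. Sato, Yamada, and Kashima [1] showed that i.i.d. random node features improve these ratios considerably. On graphs of maximum degree $\Delta$, their rGINs reach $H(\Delta+1)+\varepsilon$ for the minimum dominating set problem (MDS) and $1+\varepsilon$ for maximum matching, with one set of parameters for all graph sizes.

Both results simulate algorithms of Nguyen and Onak [3], which estimate the optimal value from a constant number of queries. In the opposite direction, [1] turns every rGIN into such an estimator with the same ratio. The simulation covers only estimators of a special form. If it covered all of them, the two models would be equivalent.

In this paper, we show that they are not, and we determine the order of the largest gap for MDS. The difficulty is that an estimator must be correct on *every* graph. When it reports a small value, all graphs with similar local statistics must have a small dominating set. The usual way to guarantee this is to run a local algorithm and count its output. We obtain the guarantee from a determinant bound instead, and we prove that no local algorithm finds the solutions it promises.

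Table 1 summarizes the results. Our lower bounds hold for every depth, width, and feature distribution. The logarithmic gap cannot be enlarged, because the rGINs of [1] are within $H(\Delta+1)+\varepsilon$ of the optimum. For the same reason, there is no gap for matching.

**Table 1.** Estimation versus construction. Estimates have an additional error $\varepsilon n$. The problem $\Pi_W$ is a monotone, locally checkable variant of MDS.

| | Constant time estimator | rGINs, lower bound | rGINs, upper bound |
|---|---|---|---|
| MDS, value on our graphs | $9n/\Delta$ (**this work**) | $\Omega(n\log\Delta/\Delta)$ (**this work**) | $O(n\log\Delta/\Delta)$ [1] |
| $\Pi_W$, worst-case ratio | $10$ (**this work**) | $\Omega(\log\Delta)$ (**this work**) | — |

## 2 Related Work

Parnas and Ron [4] introduced the conversion of local algorithms into estimators. In the main cases where optimal estimators are known, this conversion loses nothing. On hyperfinite classes, local partitioning constructs near-optimal dominating sets [5]. For constraint satisfaction, Yoshida [6] showed that the best constant time ratio valid for all degree bounds is attained by rounding a linear program locally.

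Kuhn et al. [7] bounded the number of rounds needed to approximate MDS. Fleming et al. [8] showed that the ratio $(1-\varepsilon)\ln\Delta$ needs $\Omega(\log n)$ rounds. These results compare local algorithms with the optimum, and they do not provide an estimator that does better. To our knowledge, no separation of the two models was known for MDS.

Our proofs adapt several known ideas.

- The determinant bound is in the spirit of Lück's approximation theorem [15].
- Gradual resampling is due to Gamarnik and Sudan [9]. We combine it with unique-neighbor expansion, as used for expander codes [16].
- Labeling a vertex by a solution on its ball comes from Dinur's gap amplification [17].
- Our covering test belongs to the line of long code tests for hypergraph covering and coloring [18, 19], with the standard decoding by influences.
- Lemma B.1 is a many-party form of reverse hypercontractivity [20], proved through couplings and relative entropy as in [21].
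- Degree reduction by sampling follows Trevisan [22].

**Limits of local algorithms.** The closest work is that of Gamarnik and Sudan [9], sharpened by Rahman and Virág [10]. They showed that *random* regular graphs have larger independent sets than local algorithms can find, refuting a conjecture of Hatami, Lovász, and Szegedy [11]. This does not give an estimator, since other graphs of large girth look the same and may have smaller independent sets. We need a structure that *all* such graphs contain.

Related phenomena appear in ergodic theory. Austin, Bowen, and Shriver [12] used parity check codes to build systems far from Bernoulli shifts. Simon and Tomkowicz [13] found a game without measurable approximate equilibria. Kun and Thom [14] used property (T) to construct actions that are not local-global limits of finite graphs. Our example of the last kind lives on a regular tree.

## 3 Background and Notations

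Write $[k]=\{1,\dots,k\}$ and $H(k)=\sum_{i\le k}1/i$. Let $\mathcal F(\Delta)$ be the set of connected simple graphs of maximum degree at most $\Delta$. The number of nodes is $n$, and $B(v,r)$ is the ball of radius $r$ around $v$. We build input graphs from auxiliary *base graphs*, and speak of nodes in the former and vertices in the latter.

**Definition (Estimators).** An $(\alpha,\varepsilon n)$-estimator for a minimization problem receives $n$ and query access to the adjacency lists. For every $G\in\mathcal F(\Delta)$, with probability at least $0.99$, it returns $y$ with $\mathrm{OPT}\le y\le\alpha\,\mathrm{OPT}+\varepsilon n$. Its running time depends only on $\Delta$ and $\varepsilon$.

**Example.** MDS has an $(H(\Delta+1),\varepsilon n)$-estimator for every $\varepsilon>0$ [3].

**Definition (Local Algorithms).** Nodes draw i.i.d. features from an arbitrary distribution. Each node decides whether to join the output by a fixed measurable function of the isomorphism type of its featured ball of a fixed radius.

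**Example.** Every rGIN is a local algorithm, with or without the step in [1] that overrides the output when features collide.

**Definition (Rules).** Let $T_d$ be the $d$-regular tree with a proper edge coloring by $[d]$. The colors identify any two balls of equal radius. Give the vertices i.i.d. seeds from an arbitrary distribution. A *rule* computes a value at each vertex by one measurable function of the seeds in a ball of fixed radius. Its value has the same distribution at every vertex.

**Fact (Base Graphs).** For each $d\ge3$ there are $\beta\in(0,1)$ and properly $d$-edge-colored $d$-regular graphs $X_1,X_2,\dots$, with girth tending to infinity, such that:

- **(E1)** Every set $S$ of at most $\beta|X_j|$ vertices spans at most $\big(1+\frac1{4(d+1)}\big)|S|$ edges.
- **(E2)** Every set $S$ of at most $|X_j|/2$ vertices has at least $\beta|S|$ neighbors outside $S$.

Indeed, a random $d$-regular graph of even order has (E1), (E2), and such a coloring with probability tending to one. It exceeds any fixed girth with probability bounded away from zero [23, 24].

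A rule can be run on $X_j$ for large $j$. The vertex average of any bounded local statistic then converges in probability to its expectation on $T_d$, since the variance is $O(1/|X_j|)$. We call this the *law of large numbers*.

## 4 Main Results

**Intuitive Explanation.** Fix a prime $p$. On a graph of maximum degree at most $d$, consider one equation per vertex:
$$d\,x_v-\sum_{w\sim v}x_w=1\qquad\text{in }\mathbb F_p.\tag{1}$$
The principal minors of this integer matrix are at most $d^n$. Each dimension lost modulo $p$ contributes a factor $p$ to a nonzero minor. Hence few dimensions are lost when $p$ is large, and almost all equations can be satisfied. An estimator can rely on this without solving anything.

A network has to produce the solution. If its features are redrawn gradually, its output changes gradually. On an expander, however, two near-solutions are either almost equal or far apart. The output must therefore be almost independent of the features, and hence almost constant. A constant violates every equation. The rest of the construction amplifies this small failure into a factor of order $\log\Delta$.

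**A Linear System.** All proofs are in Appendix B.

**Theorem 4.1.** *For each $d\ge3$ there is $c_d>0$ such that the following hold for every prime $p$.*

*(a) On every $n$-vertex graph of maximum degree at most $d$ and girth at least $\ell$, one can find in polynomial time an $x$ that violates at most $(\log_pd+1/\ell)n$ of the equations (1).*

*(b) Every $\mathbb F_p$-valued rule on $T_d$ violates (1) at a given vertex with probability at least $c_d$.*

**Agreement of Local Solutions.** Let $d=3$, and fix an integer $t\ge1$. A *solution on $B(v,r)$* is a map $B(v,r)\to\mathbb F_p$ that satisfies (1) throughout $B(v,r-1)$. A *label* of $u$ is a solution on $B(u,2t)$. The edge colors identify the label sets of all vertices with one set $\Sigma$. We have $|\Sigma|\ge p$, since we can solve outward from the center and add constants.

In a *walk*, each step moves to a uniform vertex of the current closed neighborhood.

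**Lemma 4.1.** *For every $\sigma\in(0,1)$ there is $t$ with the following property for all primes $p>4/\sigma$. Let a rule assign a label $a_u$ to each vertex $u$. Let $u,v$ be the ends of two independent $t$-step walks from a vertex $m$. Then $a_u$ and $a_v$ agree on $B(m,t)$ with probability at most $\sigma$.*

**A Covering Test.** Fix $k\ge2$ and $\eta\in(0,1)$. A *candidate* is a pair $(u,g)$ of a vertex $u$ and a map $g\colon\Sigma\to[k]$. Each vertex has $N=k^{|\Sigma|}$ candidates. A label $a$ of $u$ *selects* the $N/k$ candidates $(u,g)$ with $g(a)=1$.

A *test at $m$* is the following random list of $2k$ candidates.

1. Draw $u,v$ as in Lemma 4.1.
2. Give each solution on $B(m,t)$ to the first or the second side by an independent fair coin.
3. Independently for each label $a$ of $u$, draw $(g_1(a),\dots,g_k(a))$. It is a uniform permutation of $[k]$ if the restriction of $a$ to $B(m,t)$ belongs to the first side. Otherwise it is uniform on $[k]^k$. Draw $g'_1,\dots,g'_k$ in the same way for $v$ and the second side, with fresh randomness.
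4. Independently, with probability $\eta$, replace each entry of each map by a uniform value.
5. Output $(u,g_1),\dots,(u,g_k),(v,g'_1),\dots,(v,g'_k)$.

A set of candidates *misses* the test if it contains none of these.

**Lemma 4.2.** *Let $\sigma,t,p$ be as in Lemma 4.1.*

*(a) Condition on $u,v$, and fix labels of $u$ and $v$ that agree on $B(m,t)$. The candidates they select miss the test with probability at most $\eta$.*

*(b) Suppose a rule picks at most $N/2$ candidates per vertex in expectation. These candidates miss an independent test with probability at least $2^{-664k}-k^4\sigma/\eta^2$.*

The term $2^{-664k}$ does not depend on $\eta$, $t$, or $p$. This is what allows us to reduce the degree to $2^{O(k)}$.

**Minimum Dominating Set Problems.** We turn sampled tests into nodes that must be dominated. We also add a frame from which the base graph can be read locally.

**Theorem 4.2.** *There is an absolute constant $c_0>0$ with the following property for every sufficiently large $\Delta$. One can define a node set $W(G)$ in each $G\in\mathcal F(\Delta)$, with membership determined by the ball of radius $R=R(\Delta)$, such that:*

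*(a) In every $G\in\mathcal F(\Delta)$, the set $W(G)$ is dominated by at most $9|W(G)|/\Delta$ nodes, which can be found in polynomial time.*

*(b) There are graphs $G_j\in\mathcal F(\Delta)$ with $n_j\to\infty$ nodes and $W(G_j)=V(G_j)$ such that, for every local algorithm, the probability of outputting a dominating set of $G_j$ with at most $c_0n_j\ln\Delta/\Delta$ nodes tends to zero.*

**Constant Time Algorithms.** Let $\Pi_W$ be the problem of dominating $W(G)$ with the fewest nodes. It is a monotone node problem in the sense of [1], and its feasibility can be checked locally.

**Theorem 4.3.** *Let $\Delta$ be sufficiently large and $0<\varepsilon\le1/\Delta$.*

*(a) MDS has an $(H(\Delta+1),\varepsilon n)$-estimator that reports at most $10n_j/\Delta$ on $G_j$. Every rGIN that outputs dominating sets exceeds this value by a factor $\Omega(\log\Delta)$ with probability tending to one.*

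*(b) The problem $\Pi_W$ has a $(10,\varepsilon n)$-estimator, whereas every rGIN for it has approximation ratio $\Omega(\log\Delta)$.*

**Graph Limits.** One might hope that some finite graphs admit only the structures that local algorithms can build on the tree. In the terminology of [11], such graphs would converge locally-globally to the Bernoulli graphing of the tree. This means that, for each radius and number of colors, the ball statistics of their vertex colorings approach those of factor of i.i.d. colorings, in Hausdorff distance. For large $d$, random regular graphs fail to do so [9]. Theorem 4.1 excludes every sequence.

**Corollary 4.1.** *For every $d\ge3$, no sequence of finite graphs of bounded degree converges locally-globally to the Bernoulli graphing of the $d$-regular tree.*

## 5 Conclusion

We showed that the conversion of rGINs into constant time algorithms has no general converse. For MDS, a valid estimate can be smaller than the output of every rGIN by a factor of order $\log\Delta$, and by no more. Two questions remain open. The first is whether the gap can reach $(1-o(1))\ln\Delta$. The second is whether the worst-case ratios of the two models for MDS itself differ in their lower-order terms.

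## References

[1] R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. SDM, 2021.

[2] R. Sato, M. Yamada, H. Kashima. Approximation ratios of graph neural networks for combinatorial problems. NeurIPS, 2019.

[3] H. N. Nguyen, K. Onak. Constant-time approximation algorithms via local improvements. FOCS, 2008.

[4] M. Parnas, D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. Theor. Comput. Sci., 2007.

[5] A. Hassidim, J. Kelner, H. N. Nguyen, K. Onak. Local graph partitions for approximation and testing. FOCS, 2009.

[6] Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. STOC, 2011.

[7] F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. J. ACM, 2016.

[8] N. Fleming, M. Hopkins, Y. Yoshida. Sensitivity and locality lower bounds via low-soundness Label Cover. arXiv:2604.02582, 2026.

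[9] D. Gamarnik, M. Sudan. Limits of local algorithms over sparse random graphs. Ann. Probab., 2017.

[10] M. Rahman, B. Virág. Local algorithms for independent sets are half-optimal. Ann. Probab., 2017.

[11] H. Hatami, L. Lovász, B. Szegedy. Limits of locally-globally convergent graph sequences. GAFA, 2014.

[12] T. Austin, L. Bowen, C. Shriver. Algebraic dynamical systems from LDPC codes satisfy a strong negation of the weak Pinsker property. Preprint, 2023.

[13] R. Simon, G. Tomkowicz. A Bayesian game without ε-equilibria. Israel J. Math., 2018.

[14] G. Kun, A. Thom. Inapproximability of actions and Kazhdan's property (T). Preprint, 2019.

[15] W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. GAFA, 1994.

[16] M. Sipser, D. Spielman. Expander codes. IEEE Trans. Inf. Theory, 1996.

[17] I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.

[18] I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM J. Comput., 2005.

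[19] V. Guruswami, E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. Combinatorica, 2018.

[20] E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. GAFA, 2013.

[21] J. Liu, T. Courtade, P. Cuff, S. Verdú. A forward-reverse Brascamp–Lieb inequality: entropic duality and Gaussian optimality. Entropy, 2018.

[22] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. STOC, 2001.

[23] N. Wormald. Models of random regular graphs. Surveys in Combinatorics, 1999.

[24] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. AMS, 2006.

## A More Discussion on Assumptions

The estimators receive no promise about their input, and the graphs carry no input features. As in [1], a network may depend on $\Delta$ but is fixed as the graph grows, and it has no global readout. The graphs $G_j$ are chosen before the network.

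Theorem 4.3(a) compares the two models on the same MDS instances, while Theorem 4.3(b) compares worst-case ratios for $\Pi_W$. We have not optimized constants. In particular, the radius $R$ and the degree threshold are far too large for experiments.

## B Proofs

**Proof of Theorem 4.1.** (a) Each $d$-regular component contains a cycle, so there are at most $n/\ell$ such components. In each of them, set one variable to zero and drop its equation.

The remaining system has the integer matrix $M=dI-A'$, where $A'$ is the adjacency matrix of the remaining graph. With degrees and edges taken in that graph,
$$y^\top My=\sum_{\{v,w\}}(y_v-y_w)^2+\sum_v(d-\deg v)y_v^2 .$$
Every component now has a vertex of degree less than $d$, so $M$ is positive definite. Hadamard's inequality gives $1\le\det M\le d^n$.

If $M$ has corank $r$ over $\mathbb F_p$, its Smith normal form shows that $p^r$ divides $\det M$. Hence $r\le n\log_pd$. Gaussian elimination satisfies a maximal independent set of rows, which omits only $r$ further equations.

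(b) Let the rule $x$ violate (1) at a vertex $o$ with probability $\epsilon$. We may assume $\epsilon\le1/2$. Put $q=\max_a\Pr[x_o=a]$. With probability at least $1-(d+1)(1-q)$, the map $x$ is constant on $B(o,1)$, and then it violates (1). Therefore $1-q\ge1/(2(d+1))$.

Redraw each seed independently with probability $s$, and let $x'$ be the new output. The function $\delta(s)=\Pr[x_o\ne x'_o]$ is a polynomial with
$$\delta(0)=0,\qquad\delta(1)=1-\sum_a\Pr[x_o=a]^2\ge1-q.$$
We can thus choose $s$ with $\delta(s)=\delta_0:=\beta/(2(d+1))$.

Run both copies on $X_j$ and let $Z=\{v:x_v\ne x'_v\}$. By the law of large numbers, there are outcomes in which $|Z|=(\delta_0+o(1))|X_j|$ and each copy violates $(\epsilon+o(1))|X_j|$ equations.

Let $n_1$ and $n_2$ count the vertices outside $Z$ with exactly one and with at least two neighbors in $Z$. For large $j$ we have $|Z|+n_1+n_2\le(d+1)|Z|\le\beta|X_j|$. Sum the degrees in the subgraph formed by the edges that touch $Z$. By (E1),
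$$d|Z|+n_1+2n_2\le2(|Z|+n_1+n_2)+|Z|/2 .$$
Hence $n_1\ge|Z|/2$. At each of these $n_1$ vertices, the left side of (1) differs between $x$ and $x'$, so one of the two violates it. Thus $2\epsilon\ge\delta_0/2$, and $c_d=\delta_0/4$ works. ∎

**Proof of Lemma 4.1.** Choose $\xi\in(0,\sigma/16]$ and then $t$ so that $\kappa=128\xi/\sigma^2+4/(t\xi^2)$ satisfies
$$\kappa/\beta<\sigma/2,\qquad\kappa+\kappa/\beta<c_3.$$
These choices do not involve $p$. Suppose that the agreement probability exceeds $\sigma$. We build a rule that contradicts Theorem 4.1(b).

*Step 1: a stable scale.* Given the seeds, let $\nu^s_m$ be the distribution of $a_u|_{B(m,s)}$, where $u$ ends an $s$-step walk from $m$ and $0\le s\le t$. Let $e_s=\mathbb E\|\nu^s_m\|^2$, with the Euclidean norm. Then $e_0=1$ and $e_t>\sigma$.

For $s<t$ and $w\in B(m,1)$, let $\lambda_w$ be the distribution of $a_u|_{B(m,s+1)}$, where $u$ ends an $s$-step walk from $w$. The average of the four $\lambda_w$ is $\nu_m^{s+1}$. Restriction to $B(w,s)$ maps $\lambda_w$ to $\nu^s_w$. Consequently,
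$$4(e_s-e_{s+1})=\mathbb E\sum_{w\in B(m,1)}\Big[\big(\|\nu_w^s\|^2-\|\lambda_w\|^2\big)+\|\lambda_w-\nu_m^{s+1}\|^2\Big].$$
All eight terms are nonnegative. So $e_s$ is nonincreasing, and we can fix $s<t$ with $e_s-e_{s+1}\le1/t$. By Markov's inequality, all eight terms are at most $\xi^2$ except with probability $4/(t\xi^2)$.

*Step 2: heavy atoms correspond.* Draw $\theta$ uniformly from $[\sigma/4,\sigma/2]$. At most $8/\sigma$ atoms of $\nu_m^{s+1}$ have mass at least $\sigma/8$. Hence some atom has mass within $2\xi$ of $\theta$ with probability at most $128\xi/\sigma^2$.

Call $m$ *good* if there is no such atom and all eight terms are at most $\xi^2$. Fix a value of $\theta$ for which $m$ is good with probability at least $1-\kappa$. Call an atom *heavy* if its mass is at least $\theta$.

Let $m$ be good and $w\in B(m,1)$. For a map $b$ on $B(w,s)$, let $a^*$ be its extension to $B(m,s+1)$ of largest $\lambda_w$-mass. Summing over the extensions $a$ of $b$, we get
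$$\xi^2\ge\nu^s_w(b)^2-\sum_a\lambda_w(a)^2\ge\big(\nu^s_w(b)-\lambda_w(a^*)\big)^2 .$$
It follows that $|\nu_m^{s+1}(a^*)-\nu_w^s(b)|\le2\xi$. Every other extension has $\nu_m^{s+1}$-mass at most $2\xi<\theta$. Thus restriction is a bijection from the heavy atoms of $\nu_m^{s+1}$ to those of $\nu_w^s$.

*Step 3: averaging.* Let $Y$ be the set of vertices $w$ for which $\nu_w^s$ has a heavy atom. Outside $Y$ we have $\|\nu_w^s\|^2\le\sigma/2$. Since $e_s>\sigma$, we get $\Pr[m\in Y]\ge\sigma/2$.

If $m$ is good, then $B(m,1)$ lies entirely inside or entirely outside $Y$. By (E2) and the law of large numbers,
$$\beta\min\{\Pr[m\in Y],\Pr[m\notin Y]\}\le\kappa.$$
Since $\kappa/\beta<\sigma/2$, this gives $\Pr[m\notin Y]\le\kappa/\beta$.

For $w\in Y$, define $x_w\in\mathbb F_p$ as the average of $b(w)$ over the heavy atoms $b$ of $\nu_w^s$. Their number is at most $4/\sigma<p$, so we may divide by it. Put $x_w=0$ elsewhere.

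If $m\in Y$ is good, Step 2 shows that $x$ coincides on $B(m,1)$ with the average of the heavy atoms of $\nu_m^{s+1}$. Each of these satisfies (1) at $m$, and so does their average. The rule $x$ therefore fails with probability at most $\kappa+\kappa/\beta<c_3$, a contradiction. ∎

**Lemma B.1.** *Let $k\ge2$. For each $b$ in a finite index set, let $\mu_b$ be uniform on a finite set $\Omega_b$. Let $P'_b$ be a distribution on $\Omega_b^k$ with all marginals equal to $\mu_b$. Assume that*
$$|\mathbb E_{P'_b}[\phi(z_i)\chi(z_j)]|\le\frac{\|\phi\|_2\|\chi\|_2}{k-1}$$
*whenever $i\ne j$ and $\phi,\chi$ have mean zero. Put $\mu=\prod_b\mu_b$ and $P=\prod_b\big(\frac12P'_b+\frac12\mu_b^{\otimes k}\big)$. Then $P(A^k)\ge\mu(A)^{332k}$ for every $A\subseteq\prod_b\Omega_b$.*

**Proof.** We first treat a single index, which we omit from the notation. We claim that any distributions $Q_1,\dots,Q_k$ on $\Omega$ have a coupling $Q$ with
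$$\mathrm{KL}(Q\|P)\le332\,S,\qquad S=\sum_i\mathrm{KL}(Q_i\|\mu).\tag{2}$$

Let $q_i$ be the density of $Q_i$ with respect to $\mu$. Then $\mathrm{KL}(Q_i\|\mu)=\mathbb E_\mu\psi(q_i-1)$, where $\psi(y)=(1+y)\ln(1+y)-y$. Let $\mathcal E$ be the event that $q_i(z_i)<1/2$ for some $i$, and put $\delta=P'(\mathcal E)$. Since $\psi\ge1/8$ on $[-1,-1/2]$, we have $\delta\le8S$.

Put $\theta_i(z_i)=P'(\mathcal E\mid z_i)$ and $V=\sum_i\|\theta_i-\delta\|_2^2$. The correlation assumption gives $\mathbb E_{P'}(\sum_i(\theta_i-\delta))^2\le2V$. By Cauchy–Schwarz,
$$V=\mathbb E_{P'}\Big[\mathbf 1_{\mathcal E}\sum_i(\theta_i-\delta)\Big]\le\sqrt{2\delta V},$$
so $V\le2\delta$.

Define $\tilde q_i=(2q_i-1+\theta_i)/(1+\delta)$. It has mean one. It is nonnegative because $\theta_i=1$ wherever $q_i<1/2$. Let $\tilde Q_i$ be the distribution with this density, and set
$$Q=\tfrac12\mathbf 1_{\mathcal E^c}P'+\tfrac{1+\delta}2\prod_i\tilde Q_i .$$
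Its $i$-th marginal has density $\frac12(1-\theta_i)+\frac12(2q_i-1+\theta_i)=q_i$. Applying the log-sum inequality to the two summands of $Q$ and $P$ gives
$$\mathrm{KL}(Q\|P)\le\delta+\sum_i\mathrm{KL}(\tilde Q_i\|\mu).$$

The function $\Phi(y)=|y|\ln(1+|y|)$ satisfies $\Phi/2\le\psi\le2\Phi$ on $[-1,\infty)$. It also satisfies $\Phi(3y)\le9\Phi(y)$ and $\Phi(y)\le y^2$. Since $|\tilde q_i-1|\le2|q_i-1|+|\theta_i-\delta|$, we obtain
$$\psi(\tilde q_i-1)\le36\,\psi(q_i-1)+18(\theta_i-\delta)^2 .$$
Thus $\mathrm{KL}(Q\|P)\le36S+37\delta\le332S$, which proves (2).

For the general case, assume $A\neq\varnothing$ and generate $k$ points one index at a time. At index $b$, let $Q_i$ be the conditional distribution of coordinate $b$ under $\mu(\cdot\mid A)$, given the earlier coordinates of the $i$-th point. Couple these distributions by (2).

Each point then has distribution $\mu(\cdot\mid A)$, so the joint distribution $\mathbf Q$ is supported on $A^k$. By the chain rule,
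$$\ln\frac1{P(A^k)}\le\mathrm{KL}(\mathbf Q\|P)\le332\,k\,\mathrm{KL}(\mu(\cdot\mid A)\|\mu)=332\,k\ln\frac1{\mu(A)}.\qquad∎$$

**Proof of Lemma 4.2.** (a) The common restriction of the two labels belongs to one side. On that side, the $k$ entries at the given label form a permutation, so one of them equals $1$. This entry is left alone in step 4 with probability $1-\eta$.

(b) Fix the seeds and $u,v$. Let $A_u\subseteq[k]^\Sigma$ describe the candidates of $u$ that are not picked, and let $\alpha_u=|A_u|/N$. Let $f_u(g)$ be the probability that $g$ lies in $A_u$ after step 4.

For a solution $b$ on $B(m,t)$, *block $b$* consists of the labels of $u$ that restrict to $b$. Let $h$ be the vector of coins in step 2, and put
$$F(h)=\mathbb E\Big[\prod_if_u(g_i)\,\Big|\,h\Big],$$
where the $g_i$ are the maps from step 3. Define $F'$ in the same way for $v$ and the second side. The probability of a miss is $\mathbb E_h[FF']$.

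*The means.* On one side, the blocks are independent after averaging over $h$. Each is an equal mixture of the uniform distribution and a product of noisy permutations. For two entries of a noisy permutation, conditional expectation multiplies functions of mean zero by $-(1-\eta)^2/(k-1)$. Tensor powers of this operator have norm at most $1/(k-1)$ on functions of mean zero. Lemma B.1 therefore gives
$$\mathbb E_hF\ge\alpha_u^{332k},\qquad\mathbb E_hF'\ge\alpha_v^{332k}.$$

*The covariance.* Let $\bar f$ be the average of $f_u$ over the coordinates in block $b$, and put $I_b=\|f_u-\bar f\|_2^2$. Define $I'_b$ likewise for $v$. With $y_i=f_u(g_i)$ and $z_i=\bar f(g_i)$, all in $[0,1]$, Taylor's formula gives
$$\Big|\prod_iy_i-\prod_iz_i-\sum_i(y_i-z_i)\prod_{j\ne i}z_j\Big|\le\sum_{i<j}|y_i-z_i||y_j-z_j| .$$

For every $h$, each $g_i$ is uniform and the blocks are independent. So the linear terms have mean zero, and the right side has mean at most $\binom k2I_b$. The mean of $\prod_iz_i$ does not depend on $h_b$. Hence flipping $h_b$ changes $F$ by at most $k^2I_b$. Likewise, it changes $F'$ by at most $k^2I'_b$. Revealing the coins one at a time and summing products of martingale differences yields
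$$|\mathrm{Cov}_h(F,F')|\le k^4\sum_bI_bI'_b .$$

*Decoding.* Let $\mathrm{Inf}_a(f_u)$ be the expected variance of $f_u$ in coordinate $a$. The Efron–Stein decomposition gives
$$I_b\le\sum_{a\in\text{block }b}\mathrm{Inf}_a(f_u),\qquad\sum_{a\in\Sigma}\mathrm{Inf}_a(f_u)\le\max_{r\ge0}r(1-\eta)^{2r}\le1/\eta .$$
Using a fresh part of its seed, each vertex $u$ can thus draw a label that equals each $a$ with probability at least $\eta\,\mathrm{Inf}_a(f_u)$. This is a rule, since $f_u$ depends only on $A_u$.

Given the original seeds and $u,v$, the two labels agree on $B(m,t)$ with probability at least $\eta^2\sum_bI_bI'_b$. This includes the case $u=v$, where they always agree. Lemma 4.1 now gives $\mathbb E\sum_bI_bI'_b\le\sigma/\eta^2$.

Finally, $u$ and $v$ are i.i.d. given the seeds. Jensen's inequality gives
$$\mathbb E[\alpha_u^{332k}\alpha_v^{332k}]\ge(\mathbb E\alpha_u)^{664k}\ge2^{-664k}.$$
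Subtracting the covariance bound proves (b). ∎

**Proof of Theorem 4.2.**

*Parameters.* Let $k$ be the largest integer with $17k\,2^{700k}\le\Delta$, so $k=\Theta(\log\Delta)$. Put
$$D=2^{700k},\qquad\eta=\frac1{kD},\qquad\sigma=\frac{\eta^2}{k^4D}.$$
Take $t$ from Lemma 4.1, and let $K$ be the size of a ball of radius $4t$ in $T_3$. Choose $\ell\ge10t$ and a prime $p>4/\sigma$ so large that
$$\log_p3+\frac1\ell\le\frac1{Kk\Delta},\qquad p^Ke^{-2N/(3k)}\le\frac18,\qquad N\ge16k.\tag{3}$$
This is possible because $t$ does not depend on $p$ and $N\ge2^p$.

*Sampling.* Let $X$ be a properly $3$-edge-colored cubic graph of girth at least $\ell$. Sample $DN$ independent tests at each vertex.

A solution on $B(u,4t)$ gives a label to each vertex within distance $2t$ of $u$, and these labels select candidates. Call $u$ *bad* if, for some such solution, the selected candidates miss more than $4N/k$ of the sampled tests that involve $u$.

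The walk is symmetric, so at most $2DN$ tests involve $u$ in expectation. For a fixed solution, the number of misses is therefore a sum of independent indicators with mean at most $2\eta DN=2N/k$, by Lemma 4.2(a). The Chernoff bound and (3) give $\Pr[u\text{ is bad}]\le1/8$.

Call a candidate *blocked* if its vertex is bad or it occurs in more than $16kD$ sampled tests. Its expected number of occurrences is $2kD$, so it is blocked with probability at most $1/4$.

*The graph.* For each vertex $u$ of $X$, create a *cell* consisting of:

- an *anchor*, adjacent to three *ports* numbered $1,2,3$;
- the $N$ candidates of $u$, forming a path in a fixed order of $[k]^\Sigma$, with the first one adjacent to the anchor;
- $N/k$ *guards*, each adjacent to its own group of $k$ consecutive candidates.

For each edge of color $i$, join the ports $i$ of its two cells. For each sampled test without a blocked candidate, create a *test node* adjacent to its candidates. Finally, add leaves to the cells so that anchors have degree $\Delta$, ports $i$ have degree $\Delta-i$, and guards have degree $\Delta-4$. All other degrees are at most $16kD+3<\Delta-4$.

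Call any graph obtainable in this way *standard*. Every standard graph has the following property.

**(P)** For every $u$ and every solution on $B(u,4t)$, the selected candidates dominate all but at most $4N/k$ of the test nodes adjacent to the cell of $u$.

*Reading the graph.* In a standard graph, degrees identify the anchors, the numbered ports, and the guards. The candidates are the neighbors of guards that are not leaves. They induce one path per cell, and the position on this path, counted from the anchor, gives the map $g$. The remaining neighbors of candidates are the test nodes. Thus the cells, the names of the candidates, and the colored base graph can be read locally from degrees and adjacency.

Now let $G\in\mathcal F(\Delta)$ be arbitrary. Call a node a *root* if its rooted ball of radius $10(N+\ell)$ is isomorphic to that of an anchor in some standard graph. Around each root, perform the reading above. It uses only degrees and adjacency in $G$, so the readings around different roots are consistent.

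In particular, the roots have disjoint cells. The port edges between these cells define a properly edge-colored graph $X'$ on the roots, of maximum degree at most $3$. Its girth is at least $\ell$, since a shorter cycle would be visible from one root.

Call a root *deep* if all vertices of $X'$ within distance $4t$ of it have degree $3$. Let $W(G)$ consist of the cells of all roots and the test nodes adjacent to cells of deep roots. Membership depends only on a ball of bounded radius. In a standard graph, $W(G)=V(G)$.

*Part (a).* Apply Theorem 4.1(a) to $X'$ to obtain $x$. By (3), at most $|X'|/(k\Delta)$ roots are within distance $4t$ of a violated equation. Take the following nodes.

1. Take all anchors, ports, and guards in the cells of roots. They dominate these cells, and there are $4+N/k$ per root.
2. For each root $v$ whose radius-$2t$ ball in $X'$ is a full ball of $T_3$ on which $x$ is a solution, take the $N/k$ candidates selected by this label.
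3. Take all nodes of $W(G)$ that are still undominated.

The nodes in item 3 are test nodes. By (P), a deep root with no violated equation within distance $4t$ accounts for at most $4N/k$ of them. Each other deep root accounts for at most $\Delta N$, which is at most $|X'|N/k$ in total.

We have thus taken at most $8|X'|N/k$ nodes. The closed neighborhoods of the guards are disjoint, so $|W(G)|\ge(\Delta-3)|X'|N/k$. Part (a) follows from $8/(\Delta-3)\le9/\Delta$.

*Choice of the graphs $G_j$.* Use the cubic base graphs $X_j$ of Section 3, with $j$ large. They are connected by (E2). For a set $S$ of candidates, let $\pi(S)$ be the probability that $S$ misses a fresh test at a uniform vertex.

A fixed $S$ with $\pi(S)>1/D$ meets all sampled tests with probability at most $e^{-N|X_j|}$. There are $2^{N|X_j|}$ sets $S$. Hence, with probability tending to one:

**(S1)** Every set $S$ of candidates that meets all sampled tests has $\pi(S)\le1/D$.

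The list of tests sampled at a vertex takes finitely many values. By the law of large numbers and a diagonal argument, we can fix outcomes that satisfy (S1) and also:

**(S2)** For every radius, the empirical distribution of balls of $X_j$, decorated with their test lists, converges to the i.i.d. distribution on $T_3$.

Let $G_j$ be the resulting standard graphs. Their sizes satisfy
$$n_j\le|X_j|\big(4(\Delta+1)+\Delta N/k+DN\big)\le2|X_j|\Delta N/k.\tag{4}$$

*Part (b).* Let a local algorithm output $U$. Let $U'$ consist of the candidates in $U$, all blocked candidates, and the first candidate of each test node in $U$. Then $|U'|$ is at most $|U|$ plus the number of blocked candidates. If $U$ is dominating, then $U'$ meets every sampled test, because a test node is adjacent only to its candidates.

Perform the same construction over $T_3$. Let the seed of a vertex consist of its sampled tests and the random features for its cell and for those tests. Then $U'$ is given by a rule. Let $\rho$ be the expected fraction of the candidates of a vertex that lie in $U'$. Let $\pi_0$ be the probability that $U'$ misses a fresh test.

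On $G_j$, the following limits hold in probability:

- $|U'|/(N|X_j|)\to\rho$;
- $\pi(U')\to\pi_0$;
- the fraction of blocked candidates tends to a number at most $1/4$.

Indeed, each quantity is an average of a bounded local statistic. Its mean converges by (S2), and its variance over the features is $O(1/|X_j|)$.

Suppose that, along a subsequence, $U$ is a dominating set of size at most $N|X_j|/4$ with probability bounded away from zero. Then $\rho\le1/2$, and (S1) gives $\pi_0\le1/D$. But Lemma 4.2(b) gives
$$\pi_0\ge2^{-664k}-1/D>1/D,$$
a contradiction. By (4), $N|X_j|/4\ge kn_j/(8\Delta)$. Since $k=\Theta(\log\Delta)$, this proves (b). ∎

**Proof of Theorem 4.3.** Membership in $W=W(G)$ can be decided in constant time. Sampling $O(1/\varepsilon^2)$ nodes therefore estimates $|W|$ within $\varepsilon n/2$, with any fixed success probability below one.

(a) By Theorem 4.2(a), the number $\Psi=9|W|/\Delta+n-|W|$ is at least the domination number of $G$, for every $G\in\mathcal F(\Delta)$. Estimate $\Psi$ and add $\varepsilon n/2$ to obtain a value in $[\Psi,\Psi+\varepsilon n]$. Return the smaller of this value and the estimate of [3], running both with failure probability at most $0.005$. This is an $(H(\Delta+1),\varepsilon n)$-estimator.

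On $G_j$, every sampled node lies in $W$, so the output is at most $10n_j/\Delta$. Theorem 4.2(b) gives the bound for rGINs.

(b) The optimum of $\Pi_W$ lies between $|W|/(\Delta+1)$ and $9|W|/\Delta$. Estimating the latter from above gives a $(10,\varepsilon n)$-estimator. On $G_j$, the problem $\Pi_W$ coincides with MDS, and its optimum is at most $9n_j/\Delta$. By Theorem 4.2(b), every rGIN has ratio at least $(c_0/9)\ln\Delta$. ∎

**Proof of Corollary 4.1.** Suppose such a sequence exists. Choose $p$ and $\ell$ with $\log_pd+1/\ell<c_d/2$. The sequence converges locally to the $d$-regular tree. Deleting $o(n)$ edges therefore leaves maximum degree at most $d$ and girth at least $\ell$. By Theorem 4.1(a), the original graphs have $\mathbb F_p$-colorings that violate (1) on a fraction at most $c_d/2+o(1)$ of the vertices.

Local-global convergence then gives a factor of i.i.d. coloring that violates (1) with probability at most $2c_d/3$. A measurable function of the seeds with finitely many values can be approximated in probability by functions of finite balls. We obtain a rule that violates (1) with probability less than $c_d$, contradicting Theorem 4.1(b). ∎
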